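\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\title{The Price of Independence for Online Ensembles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\av}[1]{\left\langle #1 \right\rangle}
\newcommand{\eB}{\epsilon_{\rm B}}
\newcommand{\id}{\mathbf{1}}
\newcommand{\hy}{\hat{y}}

\begin{document}
\maketitle

\begin{abstract}
\setlength{\parindent}{0.0cm}
Online learning by an ensemble of noninteracting students is analyzed for
noisy teachers which depend on several projections of a Gaussian input. The
learning rules are smooth, there are $\alpha$ examples per input dimension,
and this dimension tends to infinity at fixed ensemble size. For an elliptic
decision boundary in general position, a majority vote of
${\rm poly}(\alpha)$ perceptrons reaches an excess error of $\alpha^{-3/4}$
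up to logarithms. At polynomial size no choice of rules, and no other way of
combining the votes, improves this exponent. With interactions the same
architecture reaches $1/\alpha$. For students with $D$ weight vectors, a
teacher is constructed on which every ensemble with at most $e^\alpha$
threshold outputs has excess error $\Omega(1/\ln\alpha)$, while one student
with $D+1$ vectors achieves $O(\alpha^{-1/3})$. Finally, even ensembles of
unlimited size with real outputs can approach the optimal online error at a
given $\alpha$ only if a single student of the same width can.
\end{abstract}

In the statistical mechanics of learning, a vote among many students is the
standard route from Gibbs to Bayes optimal performance \cite{Opp91}. For
online learning of a perceptron this route is closed. Urbanczik \cite{Urb99}
showed that a large ensemble, trained on common examples from different
initial conditions, can be emulated by one student with a transformed rule.
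So voting cannot beat the optimal rule of Kinouchi and Caticha \cite{Kin92}.
He also argued that simple symmetric interactions between the students
change nothing. In that setting single students, independent ensembles and
interacting ensembles have the same optimal learning curve.

Less is known for teachers with more than one relevant direction. The
analysis of finite ensembles in \cite{Miy04} again concerns a perceptron
teacher. Experiments on deep networks indicate that in online training a
large ensemble of narrow networks falls short of one wide network
\cite{Vya23}. The theorems in \cite{Der24,Rub24} compare ensembles with large
single models for fixed random features, where no hidden unit learns. Work on
staircase functions \cite{Abb22,Che24,Tro24} identifies the directions which
can be found from linearly many examples, but not the cost of forbidding the
hidden units to communicate.

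Here we shall show that the equivalence between independent and interacting
students ends with the perceptron. For a teacher with two directions,
independence can change the exponent of the learning curve from $1$ to
exactly $3/4$, and for a rougher teacher it costs exponentially many
examples. Both comparisons allow the same final classifiers, so the loss is
due to learning and not to representation.

The training set consists of $\alpha N$ independent pairs
$(\xi^\mu,\tau^\mu)$, with $\xi^\mu$ standard normal in $\R^N$. The teacher
is an $N\times M$ matrix $B$ with orthonormal columns together with a
measurable function $F$ on $\R^M$. The label $\tau=\pm1$ has conditional mean
$F(y)$, where $y=B^T\xi$. We assume label noise throughout,
$|F|\le\kappa<1$. The least error of any classifier is
$\eB=(1-\av{|F|})/2$. A student of \emph{width} $D$ is an $N\times D$ matrix
which is updated by
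\begin{equation}
J^{\mu+1}=J^\mu+N^{-1}\xi^\mu\,f(\mu/N,x^\mu,\tau^\mu)^T,
\qquad x^\mu={J^\mu}^T\xi^\mu\in\R^D . \label{update}
\end{equation}
An \emph{ensemble} is a finite collection of students which see the same
examples in the same order. Each has its own rule, and this rule has access
to its own fields $x$ only. A group of interacting students thus counts as
one student of larger width. The initial vectors are independent and uniform
on spheres of positive radii. A rule $f(t,x,\tau)$ is smooth in $x$. It and
its $x$-derivatives are piecewise continuous in $t$ and bounded by
polynomials in $x$, uniformly in $t$. The rules may be designed with
knowledge of $F$ and $\alpha$, but do not depend on $B$ or $N$.

Unless stated otherwise, a new input is classified using $K$ \emph{threshold
units} $\sign(a^Tx-b)$, each attached to the fields of one student. Any
function of these $K$ bits may serve as the output. A majority vote of $K$
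perceptrons with thresholds is a special case. The symbols $\lesssim$,
$\gtrsim$, $\asymp$ and $O(\cdot)$ hide constants which depend on $F$ only,
and $\preceq$ is the order of symmetric matrices.

Place all weight vectors side by side in one matrix $J$. The order
parameters are $R=B^TJ$ and $C=J^TJ-R^TR$. The fields of a new input are
$x=R^Ty+z$, where $z$ is Gaussian with covariance $C$ and independent of
$(y,\tau)$. As in \cite{Urb99} the limit $N\to\infty$ is taken first, and all
our statements concern the resulting equations \cite{Ree98},
\[
\dot R=\av{yf^T},\qquad \dot C=CA+A^TC+\av{ff^T},\qquad
A_{ab}=\av{\partial_af_b},
\]
with $R(0)=0$ and $C(0)$ positive and diagonal. We admit all rules for which
the solution exists up to time $\alpha$. Lengths and overlaps are
deterministic, so a dependence of $f$ on them is covered by its dependence
on $t$. The right hand sides are locally Lipschitz. In constructions we may
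therefore start from $J=0$, since small initial radii give nearly the same
order parameters.

It is convenient to remove $A$. Let $\dot\Gamma=-A\Gamma$ with
$\Gamma(0)=\id$, and replace $J$ by $J\Gamma$ and $f$ by $\Gamma^Tf$. This
change is invertible and does not mix different students. It turns the first
equation into $\dot R=\av{(y-\nabla_y)f^T}$, the derivative being taken at
fixed $z$ and $\tau$. Writing $f=f^0(t,x)+\tau g(t,x)$ and integrating by
parts, we arrive at
\begin{equation}
\dot R=\av{\nabla F\,g^T},\qquad \dot C=\av{ff^T}\succeq(1-\kappa^2)\av{gg^T}.
\label{sys}
\end{equation}
Here $\nabla F$ is a distribution, and the inequality holds because $\tau$
has conditional variance $1-F^2$. We use (\ref{sys}) from now on.

We first need the best performance attainable with interactions. The argument
is a matrix form of the variational method of \cite{Kin92,Opp96,Vic97}, see
also \cite{Cel20}. Given $x$, the vector $y$ is Gaussian with covariance
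$\Sigma$ and mean $\hy$, where
\[
\Sigma=(\id+S)^{-1},\qquad \hy=\Sigma RC^{-1}x,\qquad S=RC^{-1}R^T .
\]
We call $S$ the \emph{precision} of the fields. Let $G(\hy)=\av{F\,|\,x}$.
This is a Gaussian smoothing of $F$, so it is analytic with bounded
derivatives. The best classifier based on $x$ has error
$\epsilon(S)=(1-\av{|G|})/2$. Put
\begin{equation}
v=\nabla G(\hy),\qquad u=\frac{\tau v}{1+\tau G},\qquad
\Phi(S)=\av{uu^T}=\av{\frac{vv^T}{1-G^2}} . \label{phi}
\end{equation}
The map $\Phi$ is locally Lipschitz. Averaging over $\tau$ gives
$\av{uf^T}=\av{vg^T}=\av{\nabla Fg^T}$ for every function $f$ of $x$ and
$\tau$.

If $S\preceq S'$, one can raise the precision to $S'$ by adjoining an
independent observation of precision $S'-S$. Hence
$\epsilon(S')\le\epsilon(S)$. By the last identity $u$ is then the
conditional mean of $u'$, so $\Phi(S)\preceq\Phi(S')$. The same identity
shows that the matrix of second moments of $(u,f)$ has blocks $\Phi(S)$,
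$\dot R$ and $\dot C$. Integrating this positive semidefinite matrix and
taking a Schur complement yields
\begin{equation}
S(t)\preceq\int_0^t\Phi(S(t'))\,dt' . \label{grow}
\end{equation}
This holds for the whole ensemble, and also for each student by itself.

For $S=s\id$ write $\sigma=(1+s)^{-1/2}$ and $\rho=s/(1+s)$. Two independent
draws $y,y'$ from the conditional law given $x$ are standard normal with
correlation $\rho$. For a function $H(y)$ with Hermite components $H_k$, let
$I_H(s)$ be the mean square of $\av{\nabla H\,|\,x}$. The Hermite expansion
\cite{ODo14} gives
\begin{equation}
I_H(s)=\sum_k k\rho^{k-1}\av{H_k^2}
\le\sum_k\frac{1-\rho^k}{1-\rho}\av{H_k^2}
=\frac{1+s}{2}\av{(H(y)-H(y'))^2}. \label{herm}
\end{equation}
In particular $\tr\Phi(s\id)\lesssim I_F(s)\le1+s$, so
\[
\dot S_*=\Phi(S_*),\qquad S_*(0)=0
\]
has a solution for all times. If $\delta(t)\ge0$ is least with
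$S\preceq S_*+\delta\id$, then (\ref{grow}), monotonicity and the Lipschitz
property give $\delta(t)\le{\rm const}\int_0^t\delta$. Thus
$S\preceq S_*$ for every ensemble of any width. Conversely the rule $f_*=u$,
evaluated at precision $S_*(t)$ and at $\hy=(\id+S_*)^{-1}x$, solves
(\ref{sys}) with $R=C=S_*$. We call this the \emph{optimal student}. Its
error $\epsilon(S_*(\alpha))$ is the optimal online error.

To find the width which it needs, consider the homogeneous polynomial maps
$X_k(w)=\av{(w^Ty)^k\,\nabla F}$ for $k\ge0$. Call a subspace
$W\subset\R^M$ \emph{closed} if all $X_k$ map $W$ into itself. Powers of
linear forms span the polynomials, so this means that
$\av{Fy_\perp\,|\,y_W}=0$, where $y_W$ and $y_\perp$ are the components of
$y$ in $W$ and $W^\perp$. Conditions of this type appear in
\cite{Che24,Tro24}. Let $U$ be the smallest closed subspace and $d$ its
dimension.

If $S$ has range $W$, the component of $v$ in $W^\perp$ is a Gaussian
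smoothing of $\av{Fy_\perp\,|\,y_W}$. Smoothing is injective, so the range of
$\Phi(S)$ lies in $W$ exactly when $W$ is closed. By uniqueness the range of
$S_*$ never leaves $U$. This range increases with $t$, so it is constant on
some interval $(0,t_0)$ and must be closed there. It therefore equals $U$ for
all $t>0$, and the optimal student has width $d$. By monotonicity we also
have
\begin{equation}
\Phi(S_*(t))\succeq S_*(t)/t . \label{start}
\end{equation}
So if $d=M$, the least eigenvalue $\lambda(t)$ of $S_*$ tends to infinity.
Almost everywhere $\dot\lambda$ is at least the least eigenvalue of
$\Phi(\lambda\id)$.

In our two examples $|F|$ is bounded away from zero. Then
\begin{equation}
\epsilon(s\id)-\eB\asymp\nu(s),\qquad
\nu(s)={\rm Prob}\,(\sign F(y)\ne\sign F(y')). \label{nu}
\end{equation}
Indeed, the excess error of a classifier is the average of $|F|$ over the
event that it differs from $\sign F$. If $p$ is the conditional probability
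of $F>0$, the least probability of this event is $\av{\min(p,1-p)}$, whereas
$\nu=2\av{p(1-p)}$.

We now consider the case $M=2$ and $F=\kappa\sign q(y)$, where $0<\kappa<1$
and the quadratic polynomial $q$ is positive exactly inside an ellipse.

\medskip\noindent
(A) \emph{Assume that no mirror axis of the ellipse passes through the
origin, and let $\alpha$ be large. A majority vote of ${\rm poly}(\alpha)$
threshold units attached to one student of width two achieves
$\epsilon-\eB\lesssim1/\alpha$. A majority vote of ${\rm poly}(\alpha)$
noninteracting perceptrons achieves
\begin{equation}
\epsilon-\eB\lesssim\alpha^{-3/4}(\ln\alpha)^{1/2}. \label{upper}
\end{equation}
Every ensemble of students of width one, with $K$ threshold units combined in
any way, has
\begin{equation}
\epsilon-\eB\gtrsim\alpha^{-3/4}\big(\ln\alpha\,\ln(K\alpha)\big)^{-1/4}.
\label{lower}
\end{equation}
In particular it cannot reach order $1/\alpha$ unless $\ln K$ is at least of
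order $\alpha/\ln\alpha$.}
\medskip

First note that $d=2$. In coordinates parallel to the axes of the ellipse,
all chords in the first direction have the same nonzero midpoint coordinate.
Hence $X_0=\av{Fy}\ne0$ and $\{0\}$ is not closed. A line through the origin
is closed only if it bisects all chords perpendicular to it, which we have
excluded. Further, $y'$ is a Gaussian displacement of $y$ of size $\sigma$
and the boundary is smooth, so for large $s$
\begin{equation}
\nu(s)\asymp s^{-1/2},\qquad I_F(s)\lesssim s^{1/2}, \label{ell}
\end{equation}
the second bound following from (\ref{herm}). Finally
$\nabla F=-2\kappa n\,d\ell$, where $n$ is the outer normal and $d\ell$ is
arc length on the boundary.

Both votes will be obtained in the same way. Suppose that $\hat q$ is a sum
of at most $\alpha$ quadratic polynomials with coefficients of size
${\rm poly}(\alpha)$, each in one variable $a^Tx$ which belongs to one
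student and has variance $O(1)$. Suppose that for some $\delta\ge1/\alpha$
\begin{equation}
\av{(\hat q-q(y))^2\,|\,y}\lesssim(1+|y|)^4\delta^2 . \label{qhat}
\end{equation}
On $[-\alpha,\alpha]$ each polynomial is within $O(\alpha^{-2})$ of
$\alpha^{-2}$ times a sum of ${\rm poly}(\alpha)$ threshold units. The
variables leave this interval with exponentially small probability.
Otherwise the sum of all units, times $\alpha^{-2}$, is
$\hat q+O(1/\alpha)$. By Chebyshev's inequality the vote differs from
$\sign q$ with probability
$\lesssim\av{\min(1,(1+|y|)^4\delta^2/q^2)}\lesssim\delta$. For width one,
each unit can be given its own copy of its student, and the vote is then one
of separate perceptrons.

For the interacting case fix a unit vector $e$ and take $S=s\id$ with $s$
large. If $\hy$ is within $\sigma$ of the arc on which $e^Tn\ge1/2$, then
$|e^Tv|\gtrsim1/\sigma$, because the arc with $e^Tn<0$ is at a distance of
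order one. Such $\hy$ have probability $\gtrsim\sigma$. Hence
$e^T\Phi(s\id)e\gtrsim\sqrt s$, so eventually
$\dot\lambda\gtrsim\sqrt\lambda$ and $\lambda(\alpha)\gtrsim\alpha^2$. For
the optimal student $\hat q=q(\hy)$ thus satisfies (\ref{qhat}) with
$\delta=1/\alpha$. In principal axes it is a sum of two polynomials in one
variable, which proves the first claim.

For (\ref{upper}) we use the first half of the examples to steer a perceptron
to any prescribed direction. The device is the large excursion familiar from
control theory \cite{Jur85}. Since the line through $X_0$ is not closed, some
$X_k(X_0)$ with $k\ge1$ is not parallel to $X_0$. Write a unit vector as
$w=aX_0+bX_k(X_0)$. Apply in turn, each for a time $\alpha/6$, the rules
\[
\frac6\alpha\,\Lambda\tau,\qquad \frac6\alpha\,b\Lambda^{-k}\tau x^k,\qquad
\frac6\alpha\,(a-\Lambda)\tau .
\]
If $z$ is neglected, the second step has $R=\Lambda X_0+P$ with
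$\dot P=(6b/\alpha)X_k(X_0+P/\Lambda)$, and the final $R$ is
$w+O(1/\Lambda)$. Fix $\Lambda$ so that this error is below $1/4$ for all
$w$. In the true equations $\dot C=O(\alpha^{-2})$ while $R$ and $C$ stay
bounded, and $z$ changes $\dot R$ by $O(C/\alpha)$. By Gronwall's inequality
$C=O(1/\alpha)$ and the final $R$ changes by $O(1/\alpha)$. So this $R$ is
within $1/2$ of $w$ and depends continuously on $w$. It winds once around the
origin and takes every direction. After rescaling the student we can
therefore have $R=w$ exactly and $C=O(1/\alpha)$ at time $\alpha/2$,
uniformly in $w$.

In the second half each perceptron attends to the place where its direction
is normal to the boundary. Let $h=\alpha^{-1/2}$ and let $t_w$ be the maximum
of $w^Ty$ on the ellipse. For each $w$ take two students with the same first
half. One, with field $x_w$, now stops. The other, with field $x_w'$,
continues with
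\[
f=\alpha^{-2}\tau\chi_w,\qquad \chi_w=\exp\big(-(x'_w-t_w)^2/2h^2\big).
\]
Since $|\dot R|\lesssim\alpha^{-2}$ and $\dot C\le\alpha^{-4}$, it keeps
$R=w+O(h^2)$ and $C=O(h^2)$. With $\phi$ the density of $y$ and
$\tilde h^2=h^2+C\asymp h^2$, its drift is
\[
\dot R=-\frac{2\kappa}{\alpha^2}\,\frac{h}{\tilde h}\oint n\,\phi(y)\,
e^{-(R^Ty-t_w)^2/2\tilde h^2}\,d\ell .
\]
At arc distance $\ell$ from the maximizing point one has
$t_w-w^Ty\asymp\ell^2$ and $n=w+O(\ell)$. The integral is thus a multiple of
$w$ of order $\sqrt h$, plus an error $O(h)$. So there is a number
$\gamma_w\asymp\sqrt h/\alpha$ such that at time $\alpha$
\[
\Delta_w\equiv(x_w-x_w')/\gamma_w=\tilde w^Ty+\zeta_w,\qquad
\tilde w=w+O(\sqrt h),
\]
where the $\zeta_w$ are jointly Gaussian and independent of $y$.

The gain from the ensemble is that the $\zeta_w$ are only weakly correlated.
Let $w$ run through a short fixed arc in angular steps $h$. By (\ref{sys})
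the covariance of $\zeta_w$ and $\zeta_{w'}$ is
$(\alpha^4\gamma_w\gamma_{w'})^{-1}\int\av{\chi_w\chi_{w'}}dt$. We have
$\av{\chi_w^2}\lesssim h$. If $w$ and $w'$ are $j\ge1$ steps apart, the
covariance matrix of the two fields dominates the Gram matrix of their
vectors $R$. Their joint density is then $\lesssim1/(jh)$, and
$\av{\chi_w\chi_{w'}}\lesssim h/j$. Altogether
\[
0\le\av{\zeta_w\zeta_{w'}}\lesssim h^2/(1+j).
\]
There are of order $1/h$ directions in the arc. Any average of the $\zeta_w$
over it with bounded weights therefore has variance
$\lesssim\delta^2\equiv h^3\ln(1/h)$.

In particular the average of $\Delta_w$ estimates a linear form in $y$ with
the accuracy (\ref{qhat}). To obtain quadratic forms write $x_w=w^Ty+z_w$ and
use the identity
\begin{align*}
\frac{x_w^2-x_w'^2}{\gamma_w}-x_w^2
={}&2(w^Ty)(\tilde w^Ty)-(w^Ty)^2+2(w^Ty)\zeta_w\\
&+2z_w(\tilde w-w)^Ty+2z_w\zeta_w-z_w^2-\gamma_w\Delta_w^2 .
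\end{align*}
The term $2(w^Ty)\zeta_w$ averages to order $\delta|y|$. Given $y$, each term
of the second line has root mean square $\lesssim h^{3/2}(1+|y|)^2$. So the
average of the left hand side estimates a quadratic form with the same
accuracy. If the arc is short and centred at $e$, the two forms are close to
$e^Ty$ and $(e^Ty)^2$. With three arcs around pairwise nonparallel
directions, $q$ is an exact combination of these forms and a constant, with
bounded coefficients. The same combination of the estimates is a sum of
$O(1/h)$ polynomials in single fields and satisfies (\ref{qhat}). This proves
(\ref{upper}).

The construction stops at the exponent $3/4$ because no perceptron resolves
the boundary on a scale much below $h$. The ensemble as a whole knows the
teacher more accurately, but no member can use this knowledge to select
examples. We shall now prove that no rules circumvent this, for any teacher
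and any width.

\medskip\noindent
\emph{Let $\alpha,s\ge2$, and suppose that each student by itself has
precision $\preceq s\id$ up to time $\alpha$. Then any function of $K$
threshold units has error
\begin{equation}
\epsilon\ge\epsilon(s'\id)-\frac1{K\alpha},\qquad
s'=\frac{1+3\alpha I_F(m)}{1-\kappa^2}, \label{key}
\end{equation}
for an integer $m\asymp s\ln(K\alpha s)$.}
\medskip

To see this, let $x_1,\dots,x_K$ be the arguments $a^Tx$ of the units, scaled
to variance one. Let $R$, $C$ and $g_i$ now refer to these linear
combinations. By (\ref{sys}), for $\beta\in\R^K$,
\begin{equation}
R\beta=\int_0^\alpha\av{\nabla F\,\beta^Tg}dt,\qquad
\int_0^\alpha\av{(\beta^Tg)^2}dt\le\frac{\beta^TC\beta}{1-\kappa^2},\qquad
C_{ii}\le1 . \label{lin}
\end{equation}
Add to each $x_i$ an independent Gaussian of standard deviation
$\eta=1/(K^2\alpha)$. Some bit changes with probability at most
$K\eta=1/(K\alpha)$. The perturbed fields have precision
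$R(C+\eta^2\id)^{-1}R^T$, so it suffices to show that
$|R\beta|^2\le s'(\beta^TC\beta+\eta^2|\beta|^2)$.

Split $F=F_<+F_>$ into the Hermite components of degree at most $m$ and the
rest. Since $(m/(m+1))^m\ge1/3$, equation (\ref{herm}) gives
$\av{|\nabla F_<|^2}\le3I_F(m)$. For $F_>$ we treat each unit separately. At
any time $g_i$ is a function of the fields of one student, and their
precision can be raised to $s\id$. Conditioning on this finer observation
gives $|\av{\nabla F_>\,g_i}|^2\le I_{F_>}(s)\av{g_i^2}$. For $m\ge s$,
\[
I_{F_>}(s)\le\max_{k>m}k\rho^{k-1}\le(m+1)e^{-m/(1+s)},
\]
and this is at most $\eta^2/(K\alpha)$ for a suitable
$m\asymp s\ln(K\alpha s)$. Inserting both parts in (\ref{lin}), and using
$\sum_i|\beta_i|\le\sqrt K|\beta|$, we find
\[
\sqrt{1-\kappa^2}\,|R\beta|\le
\big(3\alpha I_F(m)\,\beta^TC\beta\big)^{1/2}+\eta|\beta| .
\]
The Cauchy--Schwarz inequality completes the proof of (\ref{key}).

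To apply this we must bound the precision of one student. It has rank at most
$D$, so $S\preceq\|S\|P_W$, where $P_W$ projects on some subspace of
dimension $D$. Let $I^W(s)$ be the mean square of $v$ at precision $sP_W$,
where $v$ is a Gaussian smoothing of $\av{\nabla F\,|\,y_W}$. By (\ref{phi})
and (\ref{grow}), the maximum $\bar s$ of $\|S(t)\|$ up to time $\alpha$
obeys
\begin{equation}
\bar s\lesssim\alpha\sup_{\dim W=D}I^W(\bar s). \label{single}
\end{equation}

For the ellipse, $\av{\nabla F\,|\,w^Ty=t}$ is supported on the projection
$[t_-,t_+]$ of the ellipse. There it is bounded by a constant times the sum
of $|d\ell/dt|$ over the two boundary points. The curvature is positive, so
this is $\lesssim\min_\pm|t-t_\pm|^{-1/2}$, uniformly in $w$. The part at
distance more than $\sigma$ from $t_\pm$ has mean square
$\lesssim\ln(2+s)$, which smoothing does not increase. The remaining part has
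$L^1$ norm $\lesssim\sqrt\sigma$. Its mean square after smoothing is a double
integral against the joint density of $(w^Ty,w^Ty')$, which is
$\lesssim1/\sigma$, and so it is $O(1)$. Thus $I^W(s)\lesssim\ln(2+s)$, and
(\ref{single}) gives $\bar s\lesssim\alpha\ln\alpha$. From (\ref{ell}) and
(\ref{key}),
\[
s'\lesssim\alpha^{3/2}\big(\ln\alpha\,\ln(K\alpha)\big)^{1/2}.
\]
Now (\ref{nu}) and (\ref{ell}) yield (\ref{lower}), since for large $\alpha$
the term $1/(K\alpha)$ is negligible uniformly in $K$. This completes the
proof of (A).

One may ask whether wider students remove the problem, and how large the loss
can become. The next example shows that at every width a single further
weight vector can be worth exponentially many examples.

\medskip\noindent
(B) \emph{For every $D\ge1$ there is a teacher with $M=D+1$ such that for
large $\alpha$ one student of width $D+1$, with at most $\exp(\alpha^{1/3})$
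threshold units, achieves $\epsilon-\eB\lesssim\alpha^{-1/3}$. Every ensemble
of students of width $D$ with $K$ threshold units has
\begin{equation}
\epsilon-\eB\gtrsim\frac{1}{\ln\big(\alpha\ln(K\alpha)\big)} . \label{expo}
\end{equation}}
\medskip

So an excess error $\delta$ costs the wide student $\alpha=O(\delta^{-3})$,
while the ensemble needs exponentially many examples or doubly exponentially
many units, in terms of $1/\delta$.

We use an oscillating radial function. Such functions were used in
\cite{Eld16} for the different purpose of separating depths. For
$k=1,2,\dots$ let $\omega(r)=\sign\sin(2^kr)$ on the $k$-th shell
$1+1/(k+1)<r\le1+1/k$, and let $\omega=1$ elsewhere. Set
\[
F(y)=\frac12\,\omega(|y|)+
\frac1{4M}\Big(\sin y_1+\sum_{j=1}^{M-1}\sin y_j\sin y_{j+1}\Big).
\]
Then $1/4\le|F|\le3/4$ and $\sign F=\omega$ almost everywhere. The second
term has a bounded gradient and only serves to break the symmetry. Indeed
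$X_0$ is a nonzero multiple of the first basis vector. The linear map $X_1$
is a multiple of the identity plus a nonzero multiple of the adjacency matrix
of the path $1,\dots,M$. Hence $d=M$.

For large $s$ we have $\nu(s)\asymp1/\ln s$. For the upper bound take
$2^k\asymp\sigma^{-1/2}$. The zone $1\le|y|\le1+1/k$ has probability
$O(1/k)$. Outside it $\omega$ has $O(2^k)$ jumps, and each separates $|y|$
from $|y'|$ with probability $O(\sigma)$. For the lower bound take the least
$k$ with $2\pi2^{-k}\le\sigma/2$. On an interval of length $\sigma$ within
$(1,1+1/k)$ the integral of $\omega$ is at most
$\sum_{j\ge k}\pi2^{-j}\le\sigma/2$ in modulus. So each sign occupies at
least a quarter of the interval. Given $1<|y|<1+1/k-\sigma$, the density of
$|y'|$ on $(|y|,|y|+\sigma)$ is $\gtrsim1/\sigma$. Thus $\nu\gtrsim1/k$.

The wide student descends through the shells one after another. At precision
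$s\id$ choose $k$ such that $2^k\sigma$ lies between a small constant and
twice that constant. The $k$-th shell contains of order $2^k/k^2$ intervals
on which $\omega$ is constant. At their midpoints the smoothed $\omega$ has
modulus at least $1/2$ and alternating signs. By the Cauchy--Schwarz
inequality along rays, its gradient has mean square $\gtrsim4^k/k^2$. By
rotation invariance all directions share this equally, and the second term of
$F$ changes $v$ only by $O(1)$. So eventually
$\dot\lambda\gtrsim\lambda/(\ln\lambda)^2$, which gives
$\ln\lambda(\alpha)\gtrsim\alpha^{1/3}$.

Now spread $\exp(\alpha^{1/3})$ thresholds evenly over $[-3,3]$ for the
coordinates of $\hy$. Output $\omega$ at the radius of the rounded $\hy$, or
$1$ if $\hy$ lies outside this cube. The estimation and rounding errors are
exponentially small in $\alpha^{1/3}$. The count of jumps used for $\nu$ then
gives an excess error $O(\alpha^{-1/3})$.

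A student of width $D$ must average over at least one direction, and this
blurs the shells. Let $W$ be a hyperplane and
$\bar\omega(y_W)=\av{\omega(|y|)\,|\,y_W}$. By reflection symmetry the
conditional mean of the gradient of $\omega(|y|)$ is $\nabla\bar\omega$. Now
$|y|^2=|y_W|^2+y_\perp^2$, and the density of $y_\perp^2$ is decreasing. A
shift by $a$ thus moves its law by
${\rm Prob}(y_\perp^2\le|a|)\lesssim|a|^{1/2}$ in total variation. Therefore
\[
\av{(\bar\omega(y_W)-\bar\omega(y'_W))^2}\lesssim
\av{\big||y_W|^2-|y_W'|^2\big|}\lesssim\sigma ,
\]
and (\ref{herm}) gives $I^W(s)\lesssim\sqrt{1+s}$. From (\ref{single}) we get
$\bar s\lesssim\alpha^2$. Using only $I_F(m)\le1+m$ in (\ref{key}), we find
$s'\lesssim\alpha^3\ln(K\alpha)$. Together with (\ref{nu}) this proves
(\ref{expo}), and hence (B).

So far the number of outputs was limited and the teachers were special. Let
us finally allow any teacher with $|F|\le\kappa<1$, any number of students,
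and any function of their exact real fields as the classifier.

\medskip\noindent
(C) \emph{Fix the teacher and $\alpha>0$. If $D<d$, there is a $b>0$ such
that every ensemble of students of width $D$ has
\begin{equation}
S(\alpha)\preceq S_*(\alpha)-bP_U . \label{gap}
\end{equation}
Unless a constant classifier attains $\epsilon(S_*(\alpha))$, the errors of
all such ensembles are bounded away from this optimum. If $D\ge d$, a single
student comes arbitrarily close to it.}
\medskip

The last sentence has been shown above. For the rest, $S\preceq S_*$ implies
that all fields depend on $y$ only through $y_U$. Replacing $F$ by
$\av{F\,|\,y_U}$ we may assume $M=d$. Then (\ref{gap}) gives the claim about
errors. For on passing from precision $S_*-b\id$ to $S_*$, the new $\hy$ has
a nondegenerate Gaussian law given the old one. If the new $G$ takes both
signs, Jensen's inequality for $|G|$ is strict.

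To prove (\ref{gap}), run the optimal student alongside the ensemble and
denote its noise by $z_*$. For the joint system $S\preceq S_*$ says that
\[
\begin{pmatrix}
S_*&S_*&R\\ S_*&S_*&\av{z_*z^T}\\ R^T&\av{zz_*^T}&C
\end{pmatrix}\succeq0 ,
\]
where we have let the initial radii of the optimal student tend to zero. The
quadratic form vanishes on all vectors $(c,-c,0)$, so these lie in the kernel
and $\av{z_*z^T}=R$. With (\ref{sys}) this gives, at time $\alpha$,
\begin{equation}
c^T(S_*-S)c=\min_\beta\av{(c^Tz_*-\beta^Tz)^2}
\ge\min_\beta\int_0^\alpha\av{(c^Tf_*-\beta^Tf)^2}dt . \label{dist}
\end{equation}
We shall construct a linear map, with norm bounded independently of the
ensemble, which annihilates every rule of width $D$ but not $c^Tf_*$.

The joint covariance of $z$ and $z_*$ increases with $t$. We may thus realize
them as one Gaussian process with independent increments, independent of one
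pair $(y,\tau)$. All $f_a(t)$ are then random variables on a common space.
Let ${\cal H}_t\subset L^2$ be the span of all the $z_a(t)$, including those
of the optimal student. Put $t_1=\alpha/3$ and $t_2=2\alpha/3$, and fix
$t\in[t_2,\alpha]$ and a unit vector $c$. For a bounded function
$\psi(r,y,\tau)$ define $L_\psi:{\cal H}_t\to{\cal H}_{t_1}$ by
\[
L_\psi z_a(t)=\Pi\int_{t_1}^{t_2}\psi(r)f_a(r)\,dr ,
\]
where $\Pi$ is the orthogonal projection on ${\cal H}_{t_1}$. Every
$\zeta\in{\cal H}_{t_1}$ is independent of $\psi$, so for any coefficients
$\beta_a$
\[
\Big|\int_{t_1}^{t_2}\av{\zeta\psi\,\beta^Tf}dr\Big|^2
\le\av{\zeta^2}\,\av{(\beta^Tz(t))^2}\int_{t_1}^{t_2}\av{\psi^2}dr .
\]
Hence $L_\psi$ is well defined, with a norm bounded in terms of $\psi$ alone.
Gaussian integration by parts and the independence of increments give
\begin{equation}
L_\psi z_a(t)=\sum_jz_j(t_1)\int_{t_1}^{t_2}\av{\psi\,\partial_jf_a}dr .
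\label{local}
\end{equation}
Only indices $j$ of the same student as $a$ occur in this sum.

Next, for bounded $\psi_0(y,\tau)$ and a function $Y$ of $(y,\tau,z(t))$ such
as $f_a(t)$, put
\[
TY=\sum_{j_1,\dots,j_d}\av{\psi_0\,\partial_{j_1}\cdots\partial_{j_d}Y}\;
L_{\psi_1}z_{j_1}(t)\wedge\dots\wedge L_{\psi_d}z_{j_d}(t).
\]
At fixed $(y,\tau)$, consider the mean $d$-th derivative of $Y$ as a tensor
over ${\cal H}_t$. Its norm is $\sqrt{d!}$ times that of the Hermite
component of $Y$ of degree $d$. So $T$ is bounded in the $L^2$ norm, by a
constant which depends on $d$ and $\psi_0,\dots,\psi_d$ only. If $f_a$
belongs to a student of width $D$, then by (\ref{local}) all $d$ factors of
the exterior product lie in a space of dimension $D<d$. Thus
$T(\beta^Tf)=0$ for every linear combination of the rules of the ensemble.

It remains to choose the $\psi_j$ so that $T(c^Tf_*)\ne0$. Observe that by
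(\ref{phi}) and (\ref{start}) the values of $v$ span $\R^d$ at every positive
time. First, the tensor $\Theta=\av{\psi_0\nabla^d(c^Tf_*)}$ is nonzero for
some $\psi_0$. Otherwise, since Gaussian smoothing is injective, $c^Tu$ would
be a polynomial in $\hy$ for each $\tau$. Being bounded it would be constant.
Being a derivative of the bounded function $\ln(1+\tau G)$ it would be zero,
and so would $c^Tv$.

Second, on the optimal student $L_\psi$ acts by the matrix
$\int\av{\psi\,\Sigma\nabla u^T}dr$, the gradient being with respect to
$\hy$. These matrices form a linear space. A matrix orthogonal to this space
is orthogonal to the $z$-average of $\Sigma\nabla u^T$ for all $r,y,\tau$,
and by injectivity to all values of $\Sigma\nabla u^T$. So the space contains
these values. At any fixed $r\in[t_1,t_2]$ it then contains, for every $\hy$,
\[
\sum_{\tau=\pm1}(1+\tau G)\,\Sigma\nabla u^T=-\frac{2}{1-G^2}\,\Sigma vv^T .
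\]
Choose $\psi_j$ with matrix $\Sigma v_jv_j^T$, where $v_j=v(\hy_j)$. Then
\[
T(c^Tf_*)=\Theta(v_1,\dots,v_d)\,\det(\Sigma v_1,\dots,\Sigma v_d)\;
z_{*1}(t_1)\wedge\dots\wedge z_{*d}(t_1).
\]
Both scalar factors are analytic in $(\hy_1,\dots,\hy_d)$, and neither
vanishes identically since the values of $v$ span $\R^d$. So their product is
nonzero somewhere. The exterior product has squared norm
$\det S_*(t_1)>0$.

None of these choices involved the ensemble. We have thus found a positive
lower bound on $\av{(c^Tf_*-\beta^Tf)^2}$ at time $t$ which holds for all
ensembles and all $\beta$. Since $\Theta$ is continuous in $(t,c)$, the same
$\psi_j$ work in a neighbourhood of $(t,c)$. By compactness the bound is
uniform for $t\in[t_2,\alpha]$ and $|c|=1$. Inserting it in (\ref{dist})
proves (\ref{gap}), and hence (C).

So one half of the conclusion of \cite{Urb99} holds for all the teachers
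considered here: whenever an ensemble is optimal, a single student of the
same width would have sufficed. The other half, that interactions can be
dispensed with, is special to $d\le D$. Beyond this the size of the ensemble
enters the bound (\ref{key}) only through a logarithm, whereas a student of
sufficient width can use each gain in precision to obtain the next. Result
(C) gives no rate, and we have not determined whether the large gaps in (A)
and (B) persist when unlimited numbers of exact fields are combined. It would
also be of interest to know how much of the loss is recovered if the students
may exchange a few bits per example.

\end{document}
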